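# The Exact Leading Constant of Reward-free Reinforcement Learning under Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-free learner explores an environment once and must afterwards return a near-optimal policy for every reward. We study its sample complexity in low-rank MDPs with horizon $H$, rank $d$, $K$ actions and $M$ candidate models. Earlier bounds for this model are tight at best up to logarithmic factors. We determine the minimax number of episodes together with its leading constant. When the problem parameters are large and the accuracy $\epsilon$ and failure probability $\delta$ are small, it equals

$$(1+o(1))\,\frac{HdK}{2\epsilon^2}\Big(\sqrt{\log M}+\sqrt{\log(1/\delta)}\Big)^2 .$$

We first prove the lower bound, which holds even if the reward is announced in advance. We then attain it with a reward-free algorithm, SABRE. Thus knowing the reward does not reduce the worst-case cost of learning, even by a constant factor.

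## 1 Introduction

In reward-free reinforcement learning (RL), one exploration phase has to serve all rewards that may be specified later (Jin et al., 2020). Low-rank MDPs are a standard setting for this problem when the state space is large and the representation is unknown. Agarwal et al. (2020) gave a polynomial guarantee with the algorithm FLAMBE. Cheng, Huang, Yang and Liang (2023) reduced the cost to $\tilde O(H^3d^2K(d^2+K)/\epsilon^2)$ episodes with the algorithm RAFFLE. They also proved a lower bound of $\Omega(HdK/\epsilon^2)$.

Sharper rates are known. We quote them for total reward at most one. Chen, Mei and Bai (2022) obtain the PAC bound $\tilde O(H^2dK\log M/\epsilon^2)$, in a framework that also covers reward-free learning. For a known reward, Huang and Cheng (2026) prove upper and lower bounds that read $\tilde\Theta(HdK\log M/\epsilon^2)$ after rescaling.

These results leave three questions.

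- Is there a sharp asymptotic formula for the sample complexity, with no hidden logarithms or constants?
- How do the size of the model class and the confidence level combine in such a formula?
- How much more does reward-free learning cost than learning for one known reward?

### 1.1 Main Contributions

Write $\Lambda=(\sqrt{\log M}+\sqrt{\log(2/\delta)})^2$.

- **Lower bound.** Every algorithm needs $(1-o(1))\frac{Hd(K-1)^2}{K}\cdot\frac{\Lambda}{2\epsilon^2}$ episodes on some class, even for a known reward (Theorem 1).
- **Algorithm.** SABRE combines an exploration design, a density estimator and a planner, none of which loses a constant factor in the limit.
- **Sample complexity.** For small $\epsilon$, SABRE uses $(1+o(1))(Hd(K-1)+1)\frac{\Lambda}{2\epsilon^2}$ episodes and is $\epsilon$-optimal for all rewards at once (Theorem 2). The bounds differ asymptotically by the factor $K/(K-1)$, so they coincide as $K$ grows (Corollary 1).

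The results are statistical. SABRE enumerates the model class, and we do not claim the oracle efficiency of RAFFLE or of Huang and Cheng (2026).

## 2 Preliminaries and Problem Formulation

**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. For a distribution $p$ we write $pf=\int f\,dp$, and we identify distributions with their densities. The squared Hellinger distance is $\mathsf D(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Throughout, $\epsilon,\delta\in(0,1)$ and

$$L=\log M,\qquad \ell=\log(2/\delta),\qquad \Lambda=(\sqrt L+\sqrt\ell)^2 .$$

### 2.1 Episodic MDPs

The state space is a standard Borel space, the action set is $[K]$ with $K\ge2$, and the initial state $s_1$ is fixed. A kernel $P=(P_h)_{h\in[H]}$ and a policy $\pi$ induce a law $\mathbb P_P^\pi$ on trajectories $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, with expectation $\mathbb E_P^\pi$. The law of $(s_h,a_h)$ is $\nu_{P,h}^\pi$.

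Policies are Markov and may be stochastic, unless stated otherwise. A *mixture* draws one of finitely many policies at the start of an episode. The same notation applies to mixtures.

A reward $r=(r_h)$ is nonnegative and satisfies $\sum_h r_h(s_h,a_h)\le1$ along every trajectory. The value of $\pi$ is $V_{P,r}^\pi=\mathbb E_P^\pi\sum_h r_h$. The true kernel is $P^\star$.

### 2.2 Low-rank MDPs

**Definition 1 (Agarwal et al., 2020).** A kernel has rank $d$ if $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$ for $\mathbb R^d$-valued maps with $\|\phi_h\|_2\le1$ and $\|\int\mu_h g\|_2\le\sqrt d$ for all $[0,1]$-valued $g$.

**Assumption 1 (Realizability).** The learner knows a class $\mathcal M$ of rank-$d$ kernels with $P^\star\in\mathcal M$ and $|\mathcal M|\le M$, where $M\ge2$.

Under the assumption $\phi^\star\in\Phi$, $\mu^\star\in\Psi$ of Cheng et al. (2023), one takes $M=|\Phi||\Psi|$. If each step selects its kernel separately from a class $\Theta$, one takes $M=|\Theta|^H$.

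### 2.3 Reward-free RL and Learning Objectives

A policy $\pi$ is *$\epsilon$-optimal* for $r$ if $V^\pi_{P^\star,r}\ge\sup_{\pi'}V^{\pi'}_{P^\star,r}-\epsilon$. A reward-free algorithm interacts adaptively with the environment and then outputs a map from rewards to policies. It is *$(\epsilon,\delta)$-correct* on $\mathcal M$ if, for each $P^\star\in\mathcal M$, with probability at least $1-\delta$ this map is $\epsilon$-optimal for every reward.

**Definition 2 (Minimax sample complexity).** Fix $H,d,K,M,\epsilon,\delta$. Let $N_{\rm free}$ be the least $N$ such that every class with these parameters admits an $(\epsilon,\delta)$-correct algorithm using at most $N$ episodes. Define $N_{\rm known}$ in the same way, except that one arbitrary reward is announced beforehand and only that reward must be solved.

Clearly $N_{\rm known}\le N_{\rm free}$.

## 3 Lower Bound on Sample Complexity

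**Theorem 1 (Lower bound).** Let $K\ge2$, $d\ge6$, $h_0=\lceil\log_K d\rceil$ and $H\ge h_0+3$. For every $\xi\in(0,1)$ there is $c>0$, depending only on $\xi$, such that whenever $\epsilon,\delta\le c$ and $\log(HdK)\le c\log M$,

$$N_{\rm known}\ \ge\ (1+\xi)^{-7}\,(H-h_0-2)(d-4)\frac{(K-1)^2}{K}\cdot\frac{\Lambda}{2\epsilon^2}.$$

The proof is in Appendix B. It starts from the waiting state and tree used by Domingues et al. (2021) and Cheng et al. (2023), which create about $Hd$ places to search. At one place, a secret coordinate of a random context names a slightly better action.

The constant comes from splitting the advantage of that action into two parts. The first part cannot be detected, because there are nearly $M$ possible secrets. The second part is cancelled by sampling noise with probability larger than $\delta$. Their sizes are proportional to $\sqrt L$ and $\sqrt\ell$, which explains the form of $\Lambda$.

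This argument adapts soft covering (Wyner, 1975) and the sphere-packing bound for very noisy channels (Gallager, 1968). The added difficulty is that the learner chooses where to sample and sees the context before acting.

## 4 The SABRE Algorithm

**Summary of the design.** SABRE (Soft-bAyes Based Reward-free Exploration) spends a small share of its budget on a pilot model. It uses the pilot to choose one exploration mixture and to linearize all values. It then estimates the law of an episode under that mixture, and plans with a variance penalty.

Let $\gamma=(H^3dK\epsilon\log(e/\epsilon))^{1/3}$ and suppose $\gamma\le1/8$. Set

$$\Gamma=Hd(K-1)+1,\quad C=(1+\gamma)\Gamma,\quad \epsilon_0=\frac{\epsilon}{(1+16\gamma)^2},\quad \alpha=\frac{\gamma^2\epsilon_0}{20HC},$$

$$n=\Big\lceil\frac{C\Lambda}{2(1-\gamma)\epsilon_0^2}\Big\rceil,\qquad \eta=\gamma+(1-\gamma)\sqrt{L/\Lambda},\qquad \theta=\frac{4\epsilon_0}{C}.$$

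**Pilot model.** This stage is a version of reward-free optimistic MLE (Liu et al., 2023). Put $\beta=\log(4M/\delta)$, $\kappa=\alpha/144$ and $n_1=\lceil3K\beta/\kappa\rceil$. Let $T$ be the least positive integer with $T\log2\ge2Hd\log(1+2T\sqrt d/\kappa)$.

In round $t\in[T]$, let $\mathcal V_t$ contain the models whose log-likelihood on the recorded transitions is within $\beta$ of the maximum. Define

$$\Delta_t=\sup_\pi\max_{P,P'\in\mathcal V_t}\mathsf D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi),$$

and choose $\pi_t$ attaining at least $\Delta_t/2$. For each $h$, run $n_1$ episodes that follow $\pi_t$ for $h-1$ steps and then act uniformly. Record their step-$h$ transitions. After $T$ rounds, let $\bar P$ be any member of a set $\mathcal V_t$ with the smallest $\Delta_t$.

**Design of the exploration policy.** Lemma 1 constructs from $\bar P$ a uniform mixture $\rho$ of $\Gamma$ policies such that

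$$\nu^\pi_{\bar P,h}\le C\,\nu^\rho_{\bar P,h}\qquad\text{for all }\pi,h. \tag{1}$$

Write $\mathbb Q_P=\mathbb P_P^\rho$, $\mathbb Q_\star=\mathbb Q_{P^\star}$ and $\bar{\mathbb Q}=\mathbb Q_{\bar P}$.

**Model estimation.** Collect episodes $\tau_1,\dots,\tau_n$ with $\rho$. Starting from uniform weights $p_1$ on $\mathcal M$, compute

$$\hat{\mathbb Q}_t=\sum_Pp_t(P)\mathbb Q_P,\qquad p_{t+1}(P)=p_t(P)\Big(1-\eta+\eta\frac{\mathbb Q_P(\tau_t)}{\hat{\mathbb Q}_t(\tau_t)}\Big),\qquad \hat{\mathbb Q}=\frac1n\sum_{t=1}^n\hat{\mathbb Q}_t. \tag{2}$$

This is the Soft-Bayes update of Orseau, Lattimore and Legg (2017), averaged as in Yang and Barron (1999). Our choice of $\eta$ balances the class size against the confidence level.

**Planning phase.** Given $r$ and $\pi$, let $\bar V_h^\pi$ be the value function of $\pi$ in $\bar P$, with $\bar V^\pi_{H+1}=0$. By (1), the density $w_h^\pi=d\nu^\pi_{\bar P,h}/d\nu^\rho_{\bar P,h}$ has a version with values in $[0,C]$. Define

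$$\psi_\pi(\tau)=\sum_{h=1}^Hw_h^\pi(s_h,a_h)\big[\bar V^\pi_{h+1}(s_{h+1})-\bar P_h\bar V^\pi_{h+1}(s_h,a_h)\big],\qquad \hat V(\pi)=V^\pi_{\bar P,r}+\hat{\mathbb Q}\psi_\pi .$$

Here $\psi_\pi$ is the doubly robust correction from off-policy evaluation (Kallus and Uehara, 2020). For a mixture $q$, define $\psi_q$ and $\hat V(q)$ by averaging over its components. For functions of a trajectory, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\bar{\mathbb Q})$.

The planner finds a mixture $q$ such that

$$\hat V(\pi)-\hat V(q)\le\theta\langle\psi_q,\psi_\pi-\psi_q\rangle+\gamma\epsilon_0\qquad\text{for all }\pi. \tag{3}$$

This is approximate first-order optimality for $\hat V(q)-\frac\theta2\|\psi_q\|^2$, and Lemma 3 shows how to reach it. The usual analysis of greedy planning pays the estimation error twice, which costs a factor of four in episodes. Condition (3) lets us pay it once.

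**Algorithm 1 (SABRE).**

1. Compute the pilot $\bar P$ and the mixture $\rho$.
2. Run $\rho$ for $n$ episodes and compute $\hat{\mathbb Q}$ by (2).
3. On receiving $r$, find $q$ satisfying (3).
4. Output the Markov policy $\bar\pi_h(a|s)=\mathbb P^q_{\bar P}(a_h=a\mid s_h=s)$.

## 5 Upper Bounds on Sample Complexity

**Theorem 2 ($\epsilon$-optimal policy).** Suppose Assumption 1 holds.

(i) If $\gamma=(H^3dK\epsilon\log(e/\epsilon))^{1/3}\le1/8$, then SABRE is $(\epsilon,\delta)$-correct. For an absolute constant $c_0$, it uses at most

$$(1+c_0\gamma)\,\frac{Hd(K-1)+1}{2\epsilon^2}\Big(\sqrt{\log M}+\sqrt{\log(2/\delta)}\Big)^2$$

episodes.

(ii) For every $\epsilon\in(0,1)$, the pilot stage with $\alpha=\epsilon^2/4$, followed by optimal planning in $\bar P$, is $(\epsilon,\delta)$-correct. It uses $O(H^2dK\Lambda\epsilon^{-2}\log(2Hd/\epsilon))$ episodes.

The proof is in Appendix A. Part (i) is the main result, and its condition on $\epsilon$ involves neither $M$ nor $\delta$. It improves the polynomial part of RAFFLE's bound by a factor of order $H^2d(d^2+K)$. Part (ii) uses known techniques and covers the remaining values of $\epsilon$.

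Combining the two theorems with $N_{\rm known}\le N_{\rm free}$ gives the exact asymptotics.

**Corollary 1 (Exact minimax sample complexity).** Consider any sequence of parameters along which

$$d,\ K,\ \frac{H}{\lceil\log_Kd\rceil},\ \frac{\log M}{\log(HdK)}\to\infty,\qquad \delta\to0,\qquad H^3dK\epsilon\log(e/\epsilon)\to0 .$$

Then both $N_{\rm free}$ and $N_{\rm known}$ equal

$$(1+o(1))\,\frac{HdK}{2\epsilon^2}\Big(\sqrt{\log M}+\sqrt{\log(1/\delta)}\Big)^2 .$$

In particular, the customary factor $\log(M/\delta)$ has the right order but cannot give an exact formula. The cross term $2\sqrt{\log M\log(1/\delta)}$ is necessary.

## 6 Related Work

**Reward-free RL under low-rank MDPs.** Besides FLAMBE and RAFFLE, general model-based methods apply to this problem (Chen, Mei and Bai, 2022; Liu et al., 2023). Huang, Chen and Jiang (2023) and Mhammedi et al. (2023) explore with barycentric spanners (Awerbuch and Kleinberg, 2008), under weaker access to the model. Lemma 1 builds on this use of spanners.

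**Reward-known RL under low-rank MDPs.** The closest work is Huang and Cheng (2026). Their lower bounds already contain the product of horizon, rank, number of actions and log class size, so the new content of Theorem 1 is the exact expression. For classes $\Theta^H$, their confidence terms leave a gap of a factor $H$. For small $\epsilon$, Theorem 2 gives $O(HdK(H\log|\Theta|+\ell)/\epsilon^2)$ and removes that factor statistically.

**Sharp constants.** For bandits with many arms, Hassidim, Kupfer and Singer (2020) obtain $\log(1/\delta)/(2\epsilon^2)$ samples per arm, with a matching bound for elimination algorithms. The part of our formula that depends on $\delta$ alone has the same form. The use of curvature in our planner is related to $Q$-aggregation (Dai, Rigollet and Zhang, 2012). We know of no earlier exact minimax constant for low-rank MDPs.

## 7 Conclusions

We determined the leading term of the minimax sample complexity of low-rank MDPs, and showed that it is the same with and without advance knowledge of the reward. The constant remains open for fixed $K$, for larger $\epsilon$, and when the worst case is restricted to product classes $\Theta^H$. It is also open whether an oracle-efficient algorithm can attain it.

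## Appendix A. Proof of Theorem 2

**Proof outline.** Step 1 shows that the pilot is accurate in Hellinger distance (Proposition 1). Step 2 bounds the error of $\hat{\mathbb Q}$ on all bounded functions at once, with a sharp constant (Proposition 2). Step 3 shows that these two events imply $\epsilon$-optimality for every reward (Proposition 3). Lemmas 4 and 5 are in Appendix C.

### A.1 Supporting Lemmas

**Lemma 1 (Exploration mixture).** For any rank-$d$ kernel $\bar P$, some uniform mixture of $\Gamma$ policies satisfies (1).

*Proof.* Let $u_h^\pi$ be the law of $s_h$ under $(\bar P,\pi)$. For fixed $h$, these laws form a bounded set whose span has dimension at most $d$. Choose a basis from this set whose absolute determinant is within a factor $1+\gamma$ of the supremum. By Cramer's rule, every $u_h^\pi$ has coefficients of absolute value at most $1+\gamma$ in this basis. The basis elements are nonnegative measures. Repeating some if necessary, we obtain policies $\pi_{h,1},\dots,\pi_{h,d}$ with

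$$u_h^\pi\le(1+\gamma)\sum_{i=1}^du_h^{\pi_{h,i}}\qquad\text{for all }\pi. \tag{4}$$

List the following policies. The single policy of index $0$ always plays action $1$. For each $h\in[H]$, $i\in[d]$ and $a\ne1$, a policy of index $h$ follows $\pi_{h,i}$ for $h-1$ steps, plays $a$, and plays $1$ afterwards. The list has $\Gamma$ members. Let $\rho$ be uniform on it.

Let $F_h$ be the sum of $\nu^{\pi'}_{\bar P,h}$ over listed policies $\pi'$ of index at most $h$. We show by induction that $\nu^\pi_{\bar P,h}\le(1+\gamma)F_h$ for all $\pi$.

On actions $a\neq1$ this follows from (4). On action $1$ at $h=1$, it follows from the policy of index $0$. For $h>1$, the policies of index at most $h-1$ all play action $1$ at step $h$. By the induction hypothesis, their state laws sum to $F_{h-1}\bar P_{h-1}\ge u_h^\pi/(1+\gamma)$. This completes the induction.

Finally, $F_h\le\Gamma\nu^\rho_{\bar P,h}$. ∎

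**Lemma 2 (Linearization).** For every reward and every policy or mixture $q$, we have $\|\psi_q\|_\infty\le HC$ and $\|\psi_q\|^2\le C/4$. If moreover

$$\sup_\pi\mathsf D(\mathbb P^\pi_{P^\star},\mathbb P^\pi_{\bar P})\le\alpha, \tag{5}$$

then $|V^q_{P^\star,r}-V^q_{\bar P,r}-\mathbb Q_\star\psi_q|\le10HC\alpha$.

*Proof.* By convexity it suffices to treat a policy $\pi$. The uniform bound is immediate.

Let $v_h(s,a)$ be the variance of $\bar V^\pi_{h+1}$ under $\bar P_h(\cdot|s,a)$. Under $\bar{\mathbb Q}$, the summands of $\psi_\pi$ are martingale differences. Hence

$$\|\psi_\pi\|^2=\sum_h\nu^\rho_{\bar P,h}\big((w_h^\pi)^2v_h\big)\le C\sum_h\nu^\pi_{\bar P,h}v_h\le C/4 .$$

The last step is the law of total variance for a return in $[0,1]$.

Put $f_h=(P_h^\star-\bar P_h)\bar V^\pi_{h+1}$, so $|f_h|\le1$. Telescoping gives $V^\pi_{P^\star,r}-V^\pi_{\bar P,r}=\sum_h\nu^\pi_{P^\star,h}f_h$. We also have $\mathbb Q_\star\psi_\pi=\sum_h\nu^\rho_{P^\star,h}(w_h^\pi f_h)$ and $\nu^\pi_{\bar P,h}f_h=\nu^\rho_{\bar P,h}(w_h^\pi f_h)$. The remainder therefore equals

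$$\sum_h(\nu^\pi_{P^\star,h}-\nu^\pi_{\bar P,h})f_h-\sum_h(\nu^\rho_{P^\star,h}-\nu^\rho_{\bar P,h})(w_h^\pi f_h).$$

By convexity and data processing, (5) extends to mixtures and to marginals. By Lemma 4(c,d), both $\nu^\pi_{P^\star,h}f_h^2$ and $\nu^\rho_{P^\star,h}f_h^2$ are at most $4\alpha$. Lemma 4(a) then bounds each term of the first sum by $5\alpha$ in absolute value, and each term of the second by $5C\alpha$. ∎

**Lemma 3 (The planner terminates).** A mixture satisfying (3) is reached after finitely many updates.

*Proof.* The objective $\hat V(q)-\frac\theta2\|\psi_q\|^2$ is bounded. Start from any policy. Whenever some $\pi$ violates (3), replace $q$ by $(1-\gamma/4)q+(\gamma/4)\pi$. Since $\|\psi_\pi-\psi_q\|^2\le C$, the objective increases by at least

$$\frac\gamma4\,\gamma\epsilon_0-\frac\theta2\Big(\frac\gamma4\Big)^2C=\frac{\gamma^2\epsilon_0}{8}.$$

This can happen only finitely often. ∎

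### A.2 Step 1: Accuracy of the Pilot

**Proposition 1.** For any $\alpha\in(0,1)$, the pilot satisfies (5) with probability at least $1-\delta/2$. It uses $O(H^2dK\Lambda\alpha^{-1}\log(2Hd/\alpha))$ episodes.

*Proof.* The number of episodes is $THn_1$. The stated bound follows from $T=O(Hd\log(2Hd/\alpha))$ and $\beta\le2\Lambda$.

Let $R(P)$ be the running likelihood ratio of $P$ to $P^\star$ on the recorded transitions. Let $S(P)$ be the running sum of the expectations of $\mathsf D(P_h(\cdot|s,a),P^\star_h(\cdot|s,a))$ at these transitions, each conditional on the earlier episodes. Both $R(P)$ and $\sqrt{R(P)}\,e^{S(P)/2}$ are nonnegative supermartingales starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ they stay below $e^\beta$ for all $P$. Work on this event.

Then $P^\star\in\mathcal V_t$ for all $t$. At the start of round $t$, each $P\in\mathcal V_t$ has $R(P)\ge e^{-\beta}$, and hence $S(P)\le3\beta$. Define $e_h^P(s)=\max_a\mathsf D(P_h(\cdot|s,a),P_h^\star(\cdot|s,a))\in[0,2]$. The recorded actions are uniform, so

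$$\sum_{t'<t}\mathbb E^{\pi_{t'}}_{P^\star}e_h^P(s_h)\le\frac{3K\beta}{n_1}\le\kappa\qquad(P\in\mathcal V_t,\ h\in[H]).$$

For $h\ge2$, Definition 1 gives $\mathbb E^{\pi_t}_{P^\star}e_h^P(s_h)=\langle x_{t,h},v_h^P\rangle$. Here $x_{t,h}=\mathbb E^{\pi_t}_{P^\star}\phi^\star_{h-1}$ is nonzero with norm at most one, and $v_h^P=\int\mu^\star_{h-1}e_h^P$ has norm at most $2\sqrt d$. For $h=1$, such a representation holds with $x_{t,1}$ a fixed unit vector.

Apply Lemma 5 to each $h$ with $\lambda=\kappa/(2\sqrt d)$. We obtain numbers $\omega_{t,h}$ such that $\mathbb E^{\pi_t}_{P^\star}e_h^P\le2\kappa\omega_{t,h}$ for all $P\in\mathcal V_t$. By the choice of $T$, they satisfy $\sum_{t,h}\log(1+\omega_{t,h})\le T\log2$.

Some round $t$ therefore has $\prod_h(1+\omega_{t,h})\le2$, and so $\sum_h\omega_{t,h}\le1$. In that round, Lemma 4(e) gives $\mathsf D(\mathbb P^{\pi_t}_{P^\star},\mathbb P_P^{\pi_t})\le18\kappa$ for all $P\in\mathcal V_t$. The triangle inequality for $\sqrt{\mathsf D}$ yields $\Delta_t/2\le72\kappa$.

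The selected set thus has diameter at most $144\kappa=\alpha$. It contains both $P^\star$ and $\bar P$. ∎

### A.3 Step 2: A Sharp Estimation Bound

**Proposition 2.** Conditionally on the pilot stage, with probability at least $1-\delta/2$, every function $f$ with $\|f\|_\infty\le\gamma/4$ satisfies

$$(\mathbb Q_\star-\hat{\mathbb Q})f\le\frac{\Lambda}{(1-\gamma)n}+\frac{\mathbb Q_\star f^2}{2(1-4\gamma)}. \tag{6}$$

*Proof.* Write $\bar\eta=1-\eta=(1-\gamma)\sqrt{\ell/\Lambda}>0$. For $R\ge0$, put $u=\bar\eta+\eta R$ and

$$F(R)=\frac R{\bar\eta}\big(1-u^{-\bar\eta/\eta}\big)-(R-1).$$

*A bound on the cumulative divergence.* The weights in (2) stay positive and sum to one. Thus $R_t=\mathbb Q_\star/\hat{\mathbb Q}_t$ is well defined, and $p_{n+1}(P^\star)\le1$ gives

$$\sum_t\log(\bar\eta+\eta R_t(\tau_t))\le L .$$

Let $U_t=(\bar\eta+\eta R_t(\tau_t))^{-\bar\eta/\eta}$, and let $m_t$ be its mean given the earlier episodes. The product $\prod_t(U_t/m_t)$ has mean one. By Markov's inequality it is at most $e^\ell$ with probability at least $1-\delta/2$. On that event,

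$$\sum_t(1-m_t)\le-\sum_t\log m_t\le\ell+\frac{\bar\eta}{\eta}L .$$

Since $\hat{\mathbb Q}_tF(R_t)=(1-m_t)/\bar\eta$ and $\eta\ge(1-\gamma)\sqrt{L/\Lambda}$, we obtain

$$\sum_t\hat{\mathbb Q}_tF(R_t)\le\frac L\eta+\frac\ell{\bar\eta}\le\frac{\Lambda}{1-\gamma}. \tag{7}$$

*A scalar inequality.* Let $k=1/(2(1-4\gamma))\le1$. We claim that

$$z(R-1)\le F(R)+kz^2R\qquad(R\ge0,\ |z|\le\gamma/4). \tag{8}$$

Differentiation gives

$$F'(R)=\frac{1-u^{-\bar\eta/\eta}}{\bar\eta}+Ru^{-1/\eta}-1,\qquad F''(R)=u^{-1-1/\eta}\big(1+(2\eta-1)(R-1)\big).$$

In particular $F(1)=F'(1)=0$.

Suppose first that $|R-1|\le\gamma$. Using $\log u\le\eta(R-1)$, we get $F''\ge e^{-2\gamma}(1-\gamma)\ge1-3\gamma$ on this interval. Therefore

$$z(R-1)-F(R)\le\frac{z^2}{2(1-3\gamma)}\le kz^2R .$$

Next, $F''>0$ on $[0,1]$. So for $R\le1-\gamma$ we have $F'(R)\le F'(1-\gamma)\le-\gamma/2$.

On $[1,\infty)$, $F''$ changes sign at most once, from positive to negative. Also $F'(1+\gamma)\ge\gamma/2$ and $\lim_{R\to\infty}F'(R)=\eta/\bar\eta\ge\gamma$. So $F'(R)\ge\gamma/2$ for $R\ge1+\gamma$.

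Because $|kz^2-z|\le\gamma/2$, the function $F(R)+kz^2R-z(R-1)$ cannot decrease as $R$ moves away from $[1-\gamma,1+\gamma]$. This proves (8).

*Conclusion.* Apply (8) with $z=f(\tau)$ and $R=R_t(\tau)$, and integrate against $\hat{\mathbb Q}_t$. This gives

$$(\mathbb Q_\star-\hat{\mathbb Q}_t)f\le\hat{\mathbb Q}_tF(R_t)+k\,\mathbb Q_\star f^2 .$$

Average over $t$ and use (7), whose event does not depend on $f$. ∎

### A.4 Step 3: Planning

**Proposition 3.** If (5) and (6) hold, then $\bar\pi$ is $\epsilon$-optimal for every reward.

*Proof.* Fix $r$ and let $\pi$ be optimal for $r$ in $P^\star$. Put $\chi=\psi_\pi-\psi_q$. Lemma 2 gives $\|\chi\|^2\le C$ and $\|\chi\|_\infty\le2HC$. Since $H\epsilon_0\le\gamma^3\le\gamma/64$, the parameter choices imply

$$\|\theta\chi\|_\infty\le8H\epsilon_0\le\gamma/4,\qquad \|\chi\|_\infty\sqrt\alpha\le\gamma\sqrt C .$$

By Lemma 4(b), $\mathbb Q_\star\chi^2\le(\|\chi\|+\gamma\sqrt C)^2\le\|\chi\|^2+3\gamma C$. As $(1-4\gamma)^{-1}\le1+8\gamma\le2$, it follows that

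$$\frac{\mathbb Q_\star\chi^2}{1-4\gamma}\le\|\chi\|^2+14\gamma C .$$

Apply (6) to $f=\theta\chi$ and divide by $\theta$:

$$(\mathbb Q_\star-\hat{\mathbb Q})\chi\le\frac{\epsilon_0}2+\frac\theta2\|\chi\|^2+28\gamma\epsilon_0. \tag{9}$$

Now combine Lemma 2, (3), (9) and $20HC\alpha\le\gamma\epsilon_0$:

$$
\begin{aligned}
V^\pi_{P^\star,r}-V^q_{P^\star,r}
&\le\hat V(\pi)-\hat V(q)+(\mathbb Q_\star-\hat{\mathbb Q})\chi+20HC\alpha\\
&\le\frac{\epsilon_0}2+\theta\langle\psi_q,\chi\rangle+\frac\theta2\|\chi\|^2+30\gamma\epsilon_0\\
&=\frac{\epsilon_0}2+\frac\theta2\big(\|\psi_\pi\|^2-\|\psi_q\|^2\big)+30\gamma\epsilon_0\\
&\le(1+30\gamma)\epsilon_0 .
\end{aligned}
$$

The last step uses $\frac\theta2\|\psi_\pi\|^2\le\theta C/8=\epsilon_0/2$.

It remains to pass from $q$ to $\bar\pi$. Let $V_h^\star$ be the optimal value functions in $P^\star$, and define

$$G(\tau)=\sum_h\big[V_h^\star(s_h)-r_h(s_h,a_h)-P_h^\star V_{h+1}^\star(s_h,a_h)\big]\in[0,H].$$

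By telescoping, the mean of $G$ in $P^\star$ under any policy or mixture is its suboptimality. By induction on $h$, $\bar\pi$ and $q$ have the same state-action marginals in $\bar P$. Hence $\mathbb E^{\bar\pi}_{\bar P}G=\mathbb E^q_{\bar P}G$. Two applications of Lemma 4(b) to $\sqrt G$ give

$$\sqrt{\mathbb E^{\bar\pi}_{P^\star}G}\le\sqrt{\mathbb E^q_{P^\star}G}+2\sqrt{H\alpha}\le(1+15\gamma)\sqrt{\epsilon_0}+\gamma\sqrt{\epsilon_0}=\sqrt\epsilon .\qquad∎$$

**Proof of Theorem 2.** For (i), Propositions 1–3 give correctness with probability at least $1-\delta$. The main stage uses $n=(1+O(\gamma))\Gamma\Lambda/(2\epsilon^2)$ episodes.

The condition $\gamma\le1/8$ implies $H^3dK\le1/\epsilon$, and by definition $\gamma^3\ge\epsilon$. Hence $\log(2Hd/\alpha)=O(\log(e/\epsilon))$. By Proposition 1, the pilot uses

$$O\Big(\frac{H^3dK\,\Gamma\Lambda\log(e/\epsilon)}{\gamma^2\epsilon}\Big)=O\Big(\gamma\,\frac{\Gamma\Lambda}{\epsilon^2}\Big)$$

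episodes. This proves (i).

For (ii), Proposition 1 and Lemma 4(c) give $|V^\pi_{P^\star,r}-V^\pi_{\bar P,r}|\le\epsilon/2$ for all $\pi$ and $r$. An optimal policy for $\bar P$ is then $\epsilon$-optimal. ∎

## Appendix B. Proof of Theorem 1

Fix $\xi$. In this appendix, $o(1)$ denotes a quantity that tends to zero as $c\to0$, uniformly over the admissible parameters. Note that $L,\ell\to\infty$ in this limit.

### B.1 Step 1: Construction of Hard MDP Instances

**Latent states.** There are $d$ latent states: a waiting state, an absorbing good state, an absorbing bad state, and tree nodes $1,\dots,d-3$. The $a$-th child of node $z$ is $K(z-1)+1+a$, provided this number is at most $d-3$. The tree has depth at most $h_0$. Its number of leaves is

$$d-4-\lfloor(d-5)/K\rfloor\ge(d-4)(1-1/K).$$

An episode starts in the waiting state. There, action $1$ stays and every other action moves to the root. At an internal node, action $a$ moves to the $a$-th child, or to the first child if there is no $a$-th child. In the *null model*, every action at a leaf leads to the good or the bad state with probability $1/2$ each. The reward is $1$ in the good state at step $H$, and $0$ otherwise.

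A *position* is a pair consisting of a leaf and a step in $\{h_0+2,\dots,H-1\}$. Each position can be reached with certainty, and an episode visits at most one. The number of positions satisfies

$$m\ge(H-h_0-2)(d-4)(1-1/K). \tag{10}$$

**Contexts and models.** Let $J=\lfloor M/m\rfloor$. A state is a pair $(z,x)$ of a latent state and a context $x\in[K]^J$. The initial context is fixed, and every transition draws a fresh uniform context. For $j\in[J]$, define

$$g_j(x,a)=\frac{K\mathbf 1\{a=x_j\}-1}{K-1}\in[-1,1].$$

Put $b_1=2(1+\xi)\epsilon$. Model $(i,j)$ agrees with the null model except at position $i$, where the good state has probability $(1+b_1g_j(x,a))/2$.

These $mJ\le M$ models form the class. They satisfy Definition 1, with $\phi_h(s,a)$ the law of the next latent state and $\mu_h(z,x)=K^{-J}e_z$, where $e_z$ is a standard basis vector.

### B.2 Step 2: Analysis of Hard MDP Instances

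Consider an algorithm that uses

$$N\le\bar N:=(1+\xi)^{-7}\,\frac{m(K-1)\Lambda}{2\epsilon^2}$$

episodes, padding with idle episodes if it stops early. We show that it fails with probability greater than $\delta$ in some model. Together with (10), this proves the theorem.

Include the algorithm's random seed in the initial history. Let $\pi_t$ be its possibly history-dependent policy in episode $t$, and let $\pi_{N+1}$ be its output. Let $\mathbb P_0$ be the law of the interaction in the null model.

Write $p(\pi)$ for the probability that $\pi$ visits position $i$. By averaging over positions, we can fix $i$ such that $\mathbb E_0\sum_{t\le N}p(\pi_t)\le\bar N/m$. Markov's inequality gives

$$\mathbb P_0(\mathcal E)\ge\xi/2,\qquad\text{where }\ \mathcal E=\Big\{\sum_{t\le N}p(\pi_t)\le(1+\xi)\bar N/m\Big\}. \tag{11}$$

**A policy can favor few secrets.** Define $A_j(\pi)=\mathbb E^\pi[\mathbf 1\{\text{visit }i\}\,g_j(x,a)]$, where $(x,a)$ are the context and action at position $i$. Neither $p(\pi)$ nor $A_j(\pi)$ depends on the model.

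In model $(i,j)$, the optimal value is $(1+b_1)/2$, and the value of $\pi$ is at most $(1+b_1A_j(\pi))/2$. Hence

$$\pi\text{ is }\epsilon\text{-optimal in model }(i,j)\ \Longrightarrow\ A_j(\pi)\ge\frac{\xi}{1+\xi}\ge\frac\xi2. \tag{12}$$

For the inner product $\mathbb E_x\sum_af(x,a)f'(x,a)$ with $x$ uniform, the functions $g_j$ are orthogonal. Each has squared norm $K/(K-1)\le2$. The number $A_j(\pi)$ is the inner product of $g_j$ with the conditional probability of visiting $i$ and playing $a$, given the context $x$ at that step. That function has norm at most one. Bessel's inequality gives

$$\sum_jA_j(\pi)^2\le2. \tag{13}$$

**An intermediate experiment.** Define

$$b_0=b_1\sqrt{L/\Lambda},\qquad \bar W=\frac{(1+\xi)^2\bar N}{m(K-1)},\qquad B=e^{L/(1+\xi)},\qquad\zeta=B/J .$$

Since $b_1-b_0=b_1\sqrt{\ell/\Lambda}$, we have

$$\tfrac12b_0^2\bar W=(1+\xi)^{-3}L,\qquad\tfrac12(b_1-b_0)^2\bar W=(1+\xi)^{-3}\ell. \tag{14}$$

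Also $mK\le M^c$ and $J\ge M/(2m)$, so

$$(mK)^2L\zeta\le2LM^{3c-\xi/(1+\xi)}=o(1). \tag{15}$$

If episode $t$ visits $i$, let $g_{j,t}$ be the value of $g_j$ there, and let $y_t=\pm1$ indicate the good or bad outcome. Otherwise put $g_{j,t}=0$ and $y_t=1$. Set

$$Z_{j,t}=\prod_{s\le t}(1+b_0g_{j,s}y_s),\qquad\sigma_j=N\wedge\inf\{t:Z_{j,t}>B\}.$$

Each $Z_{j,t}$ is a $\mathbb P_0$-martingale with mean one. Define a law $\tilde{\mathbb P}$ by drawing $j$ uniformly and then drawing the interaction with density $Z_{j,\sigma_j}$ relative to $\mathbb P_0$. Under this law, the outcome at position $i$ has mean $b_0g_j$ through episode $\sigma_j$, and mean zero afterwards.

**The position is not detected.** The marginal density of the interaction under $\tilde{\mathbb P}$ is $\bar Z_N$, where $\bar Z_t=J^{-1}\sum_jZ_{j,t\wedge\sigma_j}$. Put $c_{j,t}=Z_{j,t-1}\mathbf 1\{t\le\sigma_j\}$. These coefficients are predictable, lie in $[0,B]$, and satisfy $\mathbb E_0c_{j,t}\le1$.

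The $t$-th increment of $\bar Z$ is $J^{-1}b_0y_t\sum_jc_{j,t}g_{j,t}$. Bound its square by the sum over all $K$ actions and use orthogonality. Its conditional second moment is then at most $2b_0^2J^{-2}\sum_jc_{j,t}^2$. Summing over $t$ and using (14) and (15),

$$\mathbb E_0(\bar Z_N-1)^2\le2b_0^2N\zeta\le4mKL\zeta=o(1).$$

With (11), this gives

$$\tilde{\mathbb P}(\mathcal E)\ge\xi/2-o(1). \tag{16}$$

**The secret is not exploited.** By (13), for each $t\le N$,

$$\tilde{\mathbb E}\big[\mathbf 1\{t\le\sigma_j\}A_j(\pi_t)^2\big]=\frac1J\sum_j\mathbb E_0\big[c_{j,t}A_j(\pi_t)^2\big]\le2\zeta .$$

In the same way, $\tilde{\mathbb E}[\mathbf 1\{Z_{j,\sigma_j}\le B\}A_j(\pi_{N+1})^2]\le2\zeta$. The first bound gives $\tilde{\mathbb E}\sum_{t\le\sigma_j}|A_j(\pi_t)|\le N\sqrt{2\zeta}$. By Markov's inequality and (15), both of the following hold with $\tilde{\mathbb P}$-probability $1-o(1)$:

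$$\sum_{t\le\sigma_j}|A_j(\pi_t)|\le\frac{\xi\bar N}{m(K-1)},\qquad\quad Z_{j,\sigma_j}\le B\ \Longrightarrow\ A_j(\pi_{N+1})<\frac\xi2. \tag{17}$$

Let $W_t$ be the sum over $s\le t$ of the conditional means of $g_{j,s}^2$, given $j$ and the history before episode $s$. The identity $g_j^2=\frac1{K-1}+\frac{K-2}{K-1}g_j$ gives

$$W_t\le\sum_{s\le t}\Big(\frac{p(\pi_s)}{K-1}+|A_j(\pi_s)|\Big).$$

Consequently, $\mathcal E$ and (17) together imply $W_{\sigma_j}\le\bar W$.

**The two likelihood ratios.** Take $c$ small enough that $b_1\le1/2$ and $(1-b_1^2)^{-1}\le1+\xi$. Suppose a random sign $y$ has mean $u$, and $|u|,|v|\le b_1$. Then $Y=\log\frac{1+uy}{1+vy}$ satisfies

$$\mathbb EY\le\tfrac12(1+\xi)(u-v)^2,\qquad|Y|\le2|u-v|. \tag{18}$$

The first bound is Taylor's theorem in $u$ at $v$, since the second derivative of this relative entropy is $1/(1-u^2)$. The second is the mean value theorem.

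Let $I_t=\mathbf 1\{t\le\sigma_j,\ W_t\le\bar W\}$, which is predictable. Define

$$S=\sum_tI_t\log(1+b_0g_{j,t}y_t),\qquad S'=\sum_tI_t\log\frac{1+b_0g_{j,t}y_t}{1+b_1g_{j,t}y_t}.$$

By (14) and (18), under $\tilde{\mathbb P}$ the conditional means of the terms of $S$ sum to at most $(1+\xi)^{-2}L$. The martingale part of $S$ has variance at most $4b_0^2\bar W\le8L$. The same statements hold for $S'$ with $\ell$ in place of $L$. By Chebyshev's inequality, with $\tilde{\mathbb P}$-probability $1-o(1)$,

$$S\le\frac{L}{1+\xi},\qquad S'\le\frac{\ell}{1+\xi}. \tag{19}$$

**Conclusion.** Let $\mathcal G$ be the intersection of $\mathcal E$, (17) and (19). By (16), $\tilde{\mathbb P}(\mathcal G)\ge\xi/2-o(1)$.

On $\mathcal G$ we have $I_t=1$ for all $t\le\sigma_j$. Thus $Z_{j,\sigma_j}=e^S\le B$, which forces $\sigma_j=N$. By (12) and (17), the output is not $\epsilon$-optimal in model $(i,j)$. Moreover, on $\mathcal G$ the density of model $(i,j)$ relative to $\mathbb P_0$ is

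$$\prod_{t\le N}(1+b_1g_{j,t}y_t)=e^{-S'}Z_{j,\sigma_j}\ge e^{-\ell/(1+\xi)}Z_{j,\sigma_j}.$$

Averaging over $j$ gives

$$\frac1J\sum_j\mathbb P_{(i,j)}(\text{failure})\ge e^{-\ell/(1+\xi)}\big(\xi/2-o(1)\big).$$

For small $c$, the right side exceeds $2e^{-\ell}=\delta$. ∎

## Appendix C. Auxiliary Lemmas

Both lemmas are known in closely related forms. Lemma 4(e) is the Hellinger subadditivity inequality (see Foster et al., 2024). Lemma 5 uses online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023).

**Lemma 4 (Hellinger inequalities).** Let $D=\mathsf D(p,p')$ and let $f$ be bounded.

(a) $|pf-p'f|\le2\sqrt{D\cdot pf^2}+\|f\|_\infty D$.

(b) $|\sqrt{pf^2}-\sqrt{p'f^2}|\le\|f\|_\infty\sqrt D$.

(c) If $0\le f\le1$, then $|pf-p'f|\le\sqrt D$.

For kernels $P,P'$, write $D_h=\mathsf D(P_h(\cdot|s_h,a_h),P'_h(\cdot|s_h,a_h))$.

(d) $\mathbb E_P^\pi D_h\le4\,\mathsf D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)$.

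(e) $\mathsf D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)\le9\sum_h\mathbb E_P^\pi D_h$.

*Proof.* For (a), write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and use Cauchy–Schwarz. Part (b) is the triangle inequality for $f\sqrt p$ and $f\sqrt{p'}$ in $L^2$. Part (c) follows from $\frac12\int|p-p'|\le\sqrt D$.

For (d), let $\nu,\nu'$ be the two laws of $(s_h,a_h)$. Then $\mathbb E_P^\pi D_h=\mathsf D(\nu\otimes P_h,\nu\otimes P_h')$. Apply the triangle inequality for $\sqrt{\mathsf D}$ through $\nu'\otimes P_h'$. By data processing, both resulting distances are at most the distance between the trajectory laws.

For (e), let $Y_h=\sqrt{P_h'/P_h}$ at the $h$-th transition, and let $Z_h=Y_1\cdots Y_h$ with $Z_0=1$. Under $\mathbb P_P^\pi$ and conditionally on the trajectory through $a_h$, we have $\mathbb E(1-Y_h)=D_h/2$ and $\mathbb E(1-Y_h)^2\le D_h$. For $z,Y\ge0$,

$$\frac1{1+zY}-\frac1{1+z}=\frac{z(1-Y)}{(1+z)^2}+\frac{z^2(1-Y)^2}{(1+z)^2(1+zY)}.$$

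Take $z=Z_{h-1}$ and $Y=Y_h$, take expectations, and sum over $h$. This gives $\mathbb E\frac1{1+Z_H}-\frac12\le\frac98\sum_h\mathbb ED_h$. By convexity, the left side is at least $\frac14(1-\mathbb EZ_H)=\frac18\mathsf D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)$. ∎

**Lemma 5 ($\ell_1$ potential).** Let $x_1,\dots,x_T\in\mathbb R^d$ be nonzero with $\|x_t\|_2\le1$, and let $\lambda>0$. There are numbers $\omega_t>0$ with $\sum_t\log(1+\omega_t)\le2d\log(1+T/\lambda)$ such that

$$|\langle x_t,v\rangle|\le\omega_t\Big(\lambda\|v\|_2+\sum_{s<t}|\langle x_s,v\rangle|\Big)\qquad\text{for all }v\in\mathbb R^d .$$

*Proof.* Write $\|v\|_\Sigma^2=v^\top\Sigma v$. Define

$$\Sigma_1=\lambda^2I,\qquad\omega_t=\|x_t\|_{\Sigma_t^{-1}},\qquad\Sigma_{t+1}=\Sigma_t+\frac{x_tx_t^\top}{\min(1,\omega_t)}.$$

Fix $v$ and put $a_t=|\langle x_t,v\rangle|$. By Cauchy–Schwarz, $a_t\le\omega_t\|v\|_{\Sigma_t}$. Hence

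$$\|v\|^2_{\Sigma_{t+1}}\le\|v\|^2_{\Sigma_t}+\max\big(a_t^2,\ a_t\|v\|_{\Sigma_t}\big)\le(\|v\|_{\Sigma_t}+a_t)^2 .$$

By induction, $\|v\|_{\Sigma_t}\le\lambda\|v\|_2+\sum_{s<t}a_s$. This proves the inequality for $|\langle x_t,v\rangle|$. It also shows that every eigenvalue of $\Sigma_{T+1}$ is at most $(\lambda+T)^2$.

Finally, $\det\Sigma_{t+1}/\det\Sigma_t=1+\max(\omega_t,\omega_t^2)\ge1+\omega_t$. Taking logarithms and summing over $t$ gives the bound on $\sum_t\log(1+\omega_t)$. ∎
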